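\documentclass[11pt]{article}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,algorithm,algorithmic,hyperref}

\newcommand{\Is}{\mathcal I}
\newcommand{\Ls}{\mathcal L}
\newcommand{\Xs}{\mathcal X}
\newcommand{\reals}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\newtheorem{remark}{Remark}[section]

\title{Statistical and Computational Limits of\\ Stochastic Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Submodular objectives in machine learning are often expectations over a distribution that is known only through $n$ samples. When choosing $k$ out of $N$ items, greedy maximization of the sample average earns a $1-1/e$ fraction of the optimum, less an error $\tilde O(\sqrt{k/n})$. We study how far any method, including variance regularization, can reduce this error. The minimax error is $\Theta(k\log(N/k)/n)$, and we attain it for every matroid constraint with polynomially many value queries. In polynomial \emph{time}, we attain $\tilde O(\sqrt{k\min\{n,N\}}/n)$. We prove that this second rate is optimal up to logarithms whenever $\min\{n,N\}\le k^{2-\delta}$, assuming that a planted exact cover problem is hard. An unconditional low-degree bound supports the assumption, and we also give an unconditional lower bound for statistical query algorithms. Together, these results exhibit a polynomial statistical--computational gap that value-oracle lower bounds cannot detect. Both algorithms rest on a new form of the correlation gap inequality with an additional variance term.
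\end{abstract}

\section{Introduction}
Choosing a set of items with diminishing returns is a basic task in influence maximization~\citep{kkt}, facility location and data summarization. For a monotone submodular objective, a $1-1/e$ approximation is available under any matroid constraint~\citep{ccpv}, and no efficient algorithm achieves a better constant~\citep{nw,feige}.

In applications the objective is usually a population average $f_P(S)=\E_{f\sim P}[f(S)]$, and the data are functions $f_1,\dots,f_n\sim P$. Running an approximation algorithm on their mean costs an additional $\tilde O(\sqrt{k/n})$, where $k$ bounds the size of a solution. \citet{swj} asked whether a fixed, small sample can be put to better use. They proposed variance regularization, implemented through distributionally robust optimization (DRO), and observed gains in experiments. There is a good reason to hope for a faster rate. When optimization is exact and the optimum has low variance, such regularization improves $n^{-1/2}$ to $n^{-1}$~\citep{mp,nd}.

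Submodular maximization, however, is approximate. An efficient algorithm may never come near the optimum, so it is unclear whether it can benefit from the optimum's low variance. The problem is to find the smallest statistical error that is compatible with the factor $1-1/e$ and with efficiency.

Our contributions are as follows. \textbf{1.} We show that the minimax error is $\Theta(k\log(N/k)/n)$ on a ground set of size $N$, and that polynomially many value queries suffice to attain it. \textbf{2.} We give a polynomial-time algorithm with error $\tilde O(\sqrt{kN}/n)$. \textbf{3.} We show that the better of this algorithm and empirical maximization is optimal in polynomial time, up to logarithms, whenever $\min\{n,N\}\le k^{2-\delta}$. In particular, for $n\le\min\{N,k^{2-\delta}\}$, no efficient regularizer improves the worst-case rate of empirical maximization. This result assumes hardness of planted exact cover. \textbf{4.} We prove that assumption for low-degree tests, and we prove a direct lower bound for statistical query algorithms. We do not determine the polynomial-time rate when $n$ and $N$ both exceed $k^2$. Table~\ref{tab} summarizes the bounds.

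\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Resources & Error achieved & Lower bound\\
\midrule
Empirical maximization (known) & $\tilde O(\sqrt{k/n})$ & \\
Polynomially many value queries & $O(k\log(N/k)/n)$ & $\Omega(k\log(N/k)/n)$\\
Polynomial time & $\tilde O\big(\sqrt{k\min\{n,N\}}/n\big)$ & $\tilde\Omega\big(\sqrt{k\min\{n,N,k^{2-\delta}\}}/n\big)$\\
\bottomrule
\end{tabular}
\caption{Expected shortfall from a $1-1/e$ approximation, for $N\ge Ck$ and $n\ge k\log(N/k)$. The polynomial-time lower bound assumes Hypothesis~\ref{hyp}. All other entries are unconditional.}
\label{tab}
\end{table}

\paragraph{Related Work.}
The closest work is that of \citet{swj}, whose sampling model we adopt. They approximate an empirical robust objective but do not determine the best attainable population error. Stochastic gradient methods~\citep{karimi,mhk,hkms} reach error $\epsilon$ with a sample size proportional to $\epsilon^{-2}$ or $\epsilon^{-3}$. \citet{hkms} also give a lower bound of order $\epsilon^{-2}$ for $k$ large in terms of $\epsilon$; it does not grow with $k$. In the online version~\citep{sg}, \citet{hls} obtain $(1-1/e)$-regret $O(\sqrt{kn\log(N/k)})$ over $n$ rounds. Recent work on non-monotone objectives~\citep{ad,cglsz} concerns the best approximation factor, while we fix the factor and study the error. In optimization from samples~\citep{brs}, one sees values at random sets, whereas here each sampled function can be evaluated anywhere.

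Our main inequality refines the correlation gap~\citep{ccpv,adsy}. Its proof starts from the usual Poisson process argument and the exponential weighting used in non-oblivious local search~\citep{fw}. Variance bounds for exponential weights are classical~\citep{cms}, as is running exponential weights over a convex body~\citep{hak}. What is new is a certificate, computable from few queries, whose fluctuations are paid for by slack in the correlation gap.

Statistical--computational gaps are well known for sparse estimation~\citep{br,zwj}. Our planted problem is a discrete relative of sparse PCA with a negative spike, which \citet{kkmr} and \citet{bdt} use to study sparse regression.

\section{Stochastic Submodular Functions and Sample Complexity}
Let $V$ be a ground set of $N$ items. Write $f(v\mid S)=f(S\cup\{v\})-f(S)$. A set function is \emph{monotone submodular} if $f(v\mid S)$ is nonnegative and nonincreasing in $S$. Let $P$ be a distribution over such functions, each with $f(\emptyset)=0$ and values in $[0,1]$. The feasible sets $\Is$ are the independent sets of a matroid of rank $k$ without loops. The main example is the constraint $|S|\le k$.

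An algorithm receives value oracles for independent samples $f_1,\dots,f_n\sim P$ and returns $\hat S\in\Is$. With $\gamma=1-1/e$, its \emph{error} is
\[
\err=\gamma\max_{S\in\Is}f_P(S)-\E[f_P(\hat S)],
\]
where the expectation covers the sample and the algorithm's randomness. We write $d=k\log(eN/k)$, so that $\log|\Is|\le d$. The letters $c$ and $C$ denote positive absolute constants that may change between uses.

\subsection{Examples}
For $T\subseteq V$, let $f_T(S)=\one\{S\cap T\ne\emptyset\}$.

\paragraph{Facility Location.} If $T$ lists the facilities that can serve a random customer, then $\E f_T(S)$ is the fraction of customers served. We call this a \emph{coverage instance}. All of our lower bounds use coverage instances with the constraint $|S|\le k$.

\paragraph{Influence Maximization.} A sample may be the fraction of nodes reached from $S$ in a random live-edge graph. It may also be $f_T$, where $T$ is the set of nodes that reach a random target. The latter form underlies reverse influence sampling~\citep{borgs}.

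\subsection{Empirical Approximation and Optimal Rates}
By Hoeffding's inequality, the sample average is uniformly within $O(\sqrt{d/n})$ of $f_P$ on $\Is$, in expectation. Running continuous greedy on the average therefore gives
\begin{equation}\label{eq:erm}
\err=O(\sqrt{d/n})
\end{equation}
in polynomial time. Exhaustive search does better, because it can spend the margin between $1$ and $\gamma$ on estimation. An algorithm with polynomially many queries has no constant margin to spend. Our first theorem shows that it can nevertheless be minimax optimal.

\begin{theorem}\label{thm:stat}
There is an algorithm that makes $\mathrm{poly}(N,n)$ value queries and has $\err\le Cd/n$. Conversely, if $N\ge Ck$, every algorithm has $\err\ge c\min\{1,d/n\}$ on some coverage instance.
\end{theorem}

This algorithm spends exponential time between queries. A variant runs in polynomial time.

\begin{theorem}\label{thm:poly}
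There is a polynomial-time algorithm with $\err\le C\sqrt{kN}\,\log^{5/2}(enN)/n$.
\end{theorem}

Combined with~\eqref{eq:erm}, this gives error $\epsilon$ in polynomial time from
\[
\tilde O\left(\min\left\{\frac{k}{\epsilon^2},\ \frac{\sqrt{kN}}{\epsilon}\right\}\right)
\]
samples, compared with the statistical optimum $\tilde\Theta(k/\epsilon)$. For example, take $N=k^{3/2}$ and $n=k^2$. Up to logarithms, the bound~\eqref{eq:erm} is $k^{-1/2}$, Theorem~\ref{thm:poly} gives $k^{-3/4}$, and the minimax error is $k^{-1}$. Section~\ref{sec:lower} shows, conditionally, that $k^{-3/4}$ is the best rate in polynomial time.

\section{Algorithmic Approach}
Both algorithms keep a distribution over candidate solutions and output a rounding of its mean. They cannot evaluate a sample on every candidate, so they reweight the candidates using an upper bound on the sample.

\paragraph{Multilinear extension and Poisson process.}
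Let $\Xs=\mathrm{conv}\{\one_S:S\in\Is\}$. Let $F(x)$ be the expectation of $f$ when each item $v$ is included independently with probability $x_v$. Swap rounding~\citep{cvz} takes $x\in\Xs$ and, in polynomial time and without querying $f$, returns a random $S\in\Is$ with $\E f(S)\ge F(x)$.

Fix $f$ and $x\in\Xs$. Let $R_t$ contain each $v$ independently with probability $1-e^{-tx_v}$, and set
\[
\varphi(t)=\E f(R_t),\qquad g_v(t)=\E f(v\mid R_t),\qquad U_t(w)=\varphi(t)+\langle g(t),w\rangle .
\]
By monotonicity, $\varphi(1)\le F(x)$.

\paragraph{A certificate.}
The bound $f(S)\le U_t(\one_S)$ for $t\le1$ is the basis of continuous greedy. It discards the value that $R_t$ adds to $S$. We recover part of that value by running the process to a later time $\tau$, at which $R_\tau$ is typically infeasible.

\begin{definition}
For $L\ge2$, the \emph{certificate} of $f$ at $x$ is the function on $\reals_+^V$ given by
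\begin{equation}\label{eq:u}
u(w)=\min\left\{1,\ \min_{0\le t\le L}U_t(w),\ \min_{0\le t\le1,\ 2\le\tau\le L}\frac{\tau U_t(w)-t\varphi(\tau)}{\tau-t}\right\}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:cert}
The certificate takes values in $[0,1]$, is $2$-Lipschitz in $\ell_1$, and satisfies $u(\one_S)\ge f(S)$ for all $S$. In time $\mathrm{poly}(N,n,L)$ we can construct an explicit random concave function $\hat u:\Xs\to[-1,1]$ with $\E\sup_{\Xs}|\hat u-u|\le1/(2n)$. This function is always $2$-Lipschitz in $\ell_1$ and $4$-Lipschitz in the Hellinger distance $\|\sqrt w-\sqrt{w'}\|_2$.
\end{lemma}

\paragraph{Variance and the correlation gap.}
The key lemma says that the factor $\gamma$ can be nearly tight only when the certificate is nearly constant across the candidates.

\begin{lemma}\label{lem:gap}
Let $w$ be a bounded random vector in $\reals_+^V$ with mean $x$, and let $Z$ be a random variable with $0\le Z\le u(w)$. Then $s=\varphi(1)-\gamma\E Z$ is nonnegative, and
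\begin{align}
\Var(Z)&\le100s+4e^{-L/2},\label{eq:l2}\\
\E|Z-\E Z|&\le6Ls+2e^{-L}.\label{eq:l1}
\end{align}
\end{lemma}

Taking $w=\one_S$, $Z=f(S)$ and $L\to\infty$ gives a statement of independent interest.

\begin{corollary}
Every random set $S$ with marginals $x$ satisfies
\[
F(x)\ge(1-1/e)\E f(S)+\tfrac1{100}\Var(f(S)).
\]
\end{corollary}

\paragraph{Exponential weights with two priors.}
Algorithm~\ref{alg} applies exponential weights to the certificates. It loses a fluctuation term in each round, and Lemma~\ref{lem:gap} shows that the rounded mean earns this term back. The relevant variance is thus taken over candidate solutions for one sample. In DRO it is taken over samples for one solution.

\begin{algorithm}[h]
\caption{Exponential weights on certificates}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} samples $f_1,\dots,f_n$, prior $\pi$ on $\Xs$, stepsize $\eta$
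\STATE $L\leftarrow2\log(enN)$
\FOR{$i=1,\dots,n$}
\STATE Let $\mu_i(dw)\propto\exp\big(\eta\sum_{j<i}\hat u_j(w)\big)\pi(dw)$, with mean $\bar x_i$
\STATE Compute $x_i\in\Xs$ with $\E\|x_i-\bar x_i\|_1\le1/(4n)$
\STATE $S_i\leftarrow$ swap rounding of $x_i$
\STATE $\hat u_i\leftarrow$ estimated certificate of $f_i$ at $x_i$
\ENDFOR
\RETURN $S_i$ for a uniformly random $i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:regret}
For any fixed sequence $f_1,\dots,f_n$, let $\mathrm{Reg}=\gamma\max_{S\in\Is}\sum_if_i(S)-\sum_i\E f_i(S_i)$.
\begin{enumerate}
\item[(a)] Let $\pi$ be uniform on $\{\one_S:S\in\Is\}$ and $\eta=1/100$. Then $\mathrm{Reg}\le100\log|\Is|+C$, and the algorithm makes polynomially many value queries.
\item[(b)] Let $\lambda=N/k$, let $\pi$ have density proportional to $\exp(-\lambda\sum_vw_v\log w_v)$ on $\Xs$, and let $\eta=c\sqrt\lambda/L^{3/2}$. Then $\mathrm{Reg}\le C\sqrt{kN}\,L^{5/2}$, and the algorithm runs in polynomial time.
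\end{enumerate}
\end{theorem}

For independent samples, $S_i$ is independent of $f_i$, so $\err\le\E[\mathrm{Reg}]/n$. This gives the upper bounds in Theorems~\ref{thm:stat} and~\ref{thm:poly}.

In part (b), concavity of the certificates makes every $\mu_i$ log-concave, so it can be sampled. A continuous prior costs about $N$ in place of $d$, and~\eqref{eq:l2} alone would give regret about $N$. The entropy term confines the fluctuations of the certificate to order $\lambda^{-1/2}$. The first-moment bound~\eqref{eq:l1} then permits a stepsize of order $\sqrt\lambda$, up to logarithms, which yields $\sqrt{kN}$.

\paragraph{Comparison with previous algorithms.}
The regret bound of \citet{hls} grows as $\sqrt n$. Ours is independent of $n$ in (a) and polylogarithmic in $n$ in (b). For a cardinality constraint, the greedy ratio exceeds $\gamma$ by order $1/k$, and Bernstein's inequality converts this margin into $\err=O(kd/n)$. That bound improves on~\eqref{eq:erm} only for $n\gtrsim k^2d$.

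\begin{remark}\label{rem:np}
Under a cardinality constraint, the weights in (a) are computable in polynomial time without further value queries. An NP oracle therefore suffices to sample approximately from $\mu_i$~\citep{jvv}. If $\mathrm{NP}\subseteq\mathrm{BPP}$, the minimax rate is attainable in polynomial time. So any proof of a gap must make an assumption or restrict the algorithm, unless it also separates these classes.
\end{remark}

\section{Lower Bounds for Efficient Algorithms}\label{sec:lower}

\subsection{Planted Exact Cover}
\begin{definition}
Let $q\ge3$. An instance of \emph{planted exact cover} consists of $\lfloor kq/300\rfloor$ tuples in $[kq]^q$. Under the \emph{null} distribution, they are independent and uniform. Under the \emph{planted} distribution, a $k$-subset $A$ of $[kq]$ is chosen uniformly. The tuples are then independent and uniform among those with exactly one entry in $A$.
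\end{definition}

\begin{hypothesis}\label{hyp}
For all $a,\delta>0$, no family of randomized tests of size $\mathrm{poly}(k)$ has the following property for infinitely many $k$, with some $3\le q\le k^{1-\delta}$: it accepts with probability at most $e^{-ak}$ under the null distribution, and at least $1/k$ under the planted distribution.
\end{hypothesis}

This problem is planted positive $1$-in-$q$ SAT, one of the quietly planted constraint satisfaction problems studied in statistical physics~\citep{zk}. The average degree is $q/300$, well below the Kesten--Stigum threshold $q-1$. The linear system has $300$ times as many unknowns as equations. The hypothesis only excludes tests with exponentially few false positives; \citet{dhss} use a similar one-sided assumption for block models.

Its analogue in the low-degree model~\citep{hopkins,kwb} is true. We use the samplewise notion of degree from \citet{bbhls}, which covers all polynomials of the same degree.

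\begin{theorem}\label{thm:lowdeg}
Let $G$ be a linear combination of functions that each depend on at most $k/q$ tuples. Then $(\E_{\mathrm{planted}}G)^2\le2\E_{\mathrm{null}}[G^2]$.
\end{theorem}

This is evidence for the hypothesis and does not prove it. The hypothesis has the following consequence.

\begin{theorem}\label{thm:hard}
Assume Hypothesis~\ref{hyp} and fix $\delta\in(0,1)$. Let $N\ge Ck$ and $n\ge k$ be polynomially bounded functions of $k$, and put $m=\min\{n,N,k^{2-\delta}\}$. For every polynomial-time algorithm and all large $k$, there is a coverage instance with
\[
\err\ge\frac{c\sqrt{km}}{n\log(em/k)} .
\]
\end{theorem}

Up to logarithms, this matches~\eqref{eq:erm} when $m=n$ and Theorem~\ref{thm:poly} when $m=N$. The reduction hides each point of $[kq]$ among decoys that cover slightly less. Under the null distribution, the sample is too small to identify the decoys, so the output of any algorithm has value below $\gamma$. Under the planted distribution, the optimum is almost $1$. An algorithm with small error must therefore behave differently in the two cases.

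The same instances rule out the guarantee that motivates variance regularization.

\begin{corollary}\label{cor:var}
Assume Hypothesis~\ref{hyp}, even only for constant $q$. There is no constant $K$ and polynomial-time algorithm such that, on every coverage instance with optimum $S^*$,
\[
\err\le K\left(\sqrt{\Var_P(f(S^*))\,d/n}+d/n\right).
\]
\end{corollary}

\subsection{Statistical Queries}
A \emph{statistical query algorithm with sample size $n$}~\citep{fgrvx} accesses $P$ by submitting maps $\psi$ from set functions to $[0,1]$. If $b=\E_P\psi(f)$, the answer may be any number within $\max\{1/n,\sqrt{b(1-b)/n}\}$ of $b$. This models methods built from estimated values, gradients and variances. Computation is unrestricted.

\begin{theorem}\label{thm:sq}
Let $k\ge C$, $N\ge2k^2$ and $k\le n\le ck^2/j^2$ for an integer $j\ge2$. Every statistical query algorithm with sample size $n$ and at most $k^{j-2}$ queries has $\err\ge c\sqrt{k/(jn)}$ for some valid answers on some coverage instance. The optimum of this instance has zero variance.
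\end{theorem}

Taking $j\approx\log k$ shows that $k^{\Omega(\log k)}$ queries improve on~\eqref{eq:erm} by at most logarithmic factors in this range.

\section{Conclusion}
We asked how accurately a $1-1/e$ approximation can be learned from $n$ sampled submodular functions. With polynomially many value queries, the answer is $\Theta(k\log(N/k)/n)$. In polynomial time we achieve $\tilde O(\sqrt{k\min\{n,N\}}/n)$, which is optimal for $\min\{n,N\}\le k^{2-\delta}$ under Hypothesis~\ref{hyp}. These are worst-case results, so they are consistent with the gains that DRO shows on real data. Two questions remain: the polynomial-time rate when both $n$ and $N$ exceed $k^2$, and whether a simple gradient method can replace log-concave sampling.

\appendix

\section{The Certificate}
Differentiating $\varphi(t)=F(1-e^{-tx})$ gives $\varphi'(t)=\langle g(t),x\rangle$. Each $g_v(t)$ lies in $[0,1]$ and is nonincreasing in $t$. Hence $\varphi$ is nondecreasing and concave, with $\varphi(0)=0$.

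\subsection{Proof of Lemma~\ref{lem:cert}}
Concavity gives $U_t(w)\ge\varphi(t)\ge t\varphi(\tau)/\tau$ for $t\le\tau$, so $u\ge0$. Every expression in~\eqref{eq:u} is affine in $w$ with coefficients in $[0,2]$. Hence $u$ is concave and $2$-Lipschitz in $\ell_1$.

Fix $S$ and let $\varphi_S(t)=\E f(S\cup R_t)$. Like $\varphi$, this function is nondecreasing and concave. Monotonicity and submodularity give $\varphi(t)\le\varphi_S(t)\le U_t(\one_S)$. Since $\varphi_S(0)=f(S)$, we obtain $f(S)\le U_t(\one_S)$, and also
\[
U_t(\one_S)\ge\varphi_S(t)\ge(1-t/\tau)f(S)+(t/\tau)\varphi(\tau)\qquad(t\le\tau).
\]
Rearranging proves $f(S)\le u(\one_S)$.

To construct $\hat u$, couple the sets $R_t$ so that they increase with $t$. Then $\Pr[R_t\ne R_{t'}]\le k|t-t'|$, so $\varphi$ and each $g_v$ are $k$-Lipschitz. For $w\in\Xs$, every expression in~\eqref{eq:u} is therefore $O(k^2)$-Lipschitz in $(t,\tau)$. Restricting $t$ and $\tau$ to multiples of $1/\lceil Ck^2n\rceil$ changes $u$ by at most $1/(4n)$.

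Estimate $\varphi$ and all $g_v$ on this grid by empirical averages, which lie in $[0,1]$. Polynomially many draws make the expected maximum estimation error at most $1/(4n(2k+3))$. Define $\hat u$ by~\eqref{eq:u} on the grid, using the estimates. Each expression changes by at most $2k+3$ times the maximum error, which proves the accuracy claim. The function $\hat u$ is a minimum of affine functions with coefficients in $[0,2]$, each at least $-1$ on $\Xs$. This gives concavity, the range, and the $\ell_1$ bound.

Finally, let $G_t(w)=\langle\hat g(t),w\rangle$. If $G_t(w)\ge1$, every expression involving $G_t$ is at least $1$. So we may replace $G_t$ by $\min\{1,G_t\}$ without changing $\hat u$. Since $\hat g(t)\in[0,1]^V$, the triangle inequality shows that $\sqrt{G_t}$ is $1$-Lipschitz in the Hellinger distance. Then $\min\{1,G_t\}$ is $2$-Lipschitz, and $\hat u$ is $4$-Lipschitz.\qed

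\subsection{Proof of Lemma~\ref{lem:gap}}
Write $z=\E Z$. Since $\E w=x$, we have $\E U_t(w)=\varphi(t)+\varphi'(t)$, and so
\[
\varphi(\tau)=\int_0^\tau e^{t-\tau}\E U_t(w)\,dt .
\]
As $Z\le U_t(w)$ for $t\le L$, it follows that
\begin{equation}\label{eq:philow}
\varphi(\tau)\ge(1-e^{-\tau})z\ge z-e^{-\tau}\qquad(0\le\tau\le L).
\end{equation}
It also follows that $s=\int_0^1e^{t-1}\E[U_t(w)-Z]\,dt\in[0,1]$. For $t\le1$ and $2\le\tau\le L$, the definition of $u$ gives $U_t(w)-Z\ge(t/\tau)(\varphi(\tau)-Z)_+$. Using $\int_0^1te^{t-1}dt=1/e$, we get
\begin{equation}\label{eq:star}
\E(\varphi(\tau)-Z)_+\le e\tau s\qquad(2\le\tau\le L).
\end{equation}
With $\tau=L$, these two inequalities give $\E|Z-z|=2\E(z-Z)_+\le2eLs+2e^{-L}$. This proves~\eqref{eq:l1}.

For~\eqref{eq:l2}, we first treat the lower tail. Given $y\in[e^{-L},1]$, put $\tau=\max\{2,\log(1/y)\}$. Then $\varphi(\tau)\ge z-y$ by~\eqref{eq:philow}, so $\E(z-Z-y)_+\le e\tau s$. Therefore
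\[
\E(z-Z)_+^2=2\int_0^1\E(z-Z-y)_+\,dy\le2e^{-L}+2e(2+e^{-2})s\le12s+2e^{-L}.
\]

For the upper tail, fix $\tau\in[2,L]$. By~\eqref{eq:star}, $\varphi(\tau)\le z+e\tau s$. Concavity of $\varphi$ and~\eqref{eq:philow} then give
\[
\E(Z-\varphi(\tau))_+\le\E\langle g(\tau),w\rangle=\varphi'(\tau)\le\frac{\varphi(\tau)-\varphi(\tau/2)}{\tau/2}\le2es+e^{-\tau/2}.
\]
We have $(Z-z)_+\le e\tau s+(Z-\varphi(\tau))_+$, and the last term is at most $1$. Hence
\[
\E(Z-z)_+^2\le2e^2\tau^2s^2+4es+2e^{-\tau/2}.
\]
Choose $\tau=\min\{L,\max\{2,2\log(1/s)\}\}$, with $\tau=L$ if $s=0$. Then $\tau^2s\le4$ and $e^{-\tau/2}\le s+e^{-L/2}$. The right side is at most $(8e^2+4e+2)s+2e^{-L/2}\le73s+2e^{-L/2}$. Adding the two tails proves~\eqref{eq:l2}.\qed

\section{Regret Analysis}
We prove Theorem~\ref{thm:regret}. Value queries are used only to construct the $\hat u_i$, so there are polynomially many.

\subsection{Common steps}
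Let $u_i$ and $\varphi_i$ be the exact objects in round $i$, and put
\[
\zeta_i=\sup_{\Xs}|\hat u_i-u_i|+2\|x_i-\bar x_i\|_1,\qquad M_i=\frac1\eta\log\E_{\mu_i}e^{\eta\hat u_i}.
\]
Then $\E\zeta_i\le1/n$. The normalizing constants of the $\mu_i$ telescope, so
\begin{equation}\label{eq:tel}
\sum_iM_i=\frac1\eta\log\E_\pi\exp\Big(\eta\sum_i\hat u_i\Big).
\end{equation}

Draw $w\sim\mu_i$. Under either prior, all coordinates of $\bar x_i$ are positive. Define $w'_v=w_vx_{i,v}/\bar x_{i,v}$. Then $w'$ has mean $x_i$, and $\E_{\mu_i}\|w-w'\|_1=\|x_i-\bar x_i\|_1$. So Lemma~\ref{lem:gap} applies to $Z=u_i(w')$, and
\begin{equation}\label{eq:close}
\E_{\mu_i}|\hat u_i(w)-Z|\le\zeta_i .
\end{equation}
Let $z_i=\E_{\mu_i}Z$, $s_i=\varphi_i(1)-\gamma z_i$, and $Y=\hat u_i(w)-\E_{\mu_i}\hat u_i$. In both cases we will show
\begin{equation}\label{eq:fluct}
\frac1\eta\log\E_{\mu_i}e^{\eta Y}\le s_i+\zeta_i+C/n .
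\end{equation}
This gives $M_i\le z_i+s_i+2\zeta_i+C/n$, and hence $\gamma M_i\le\varphi_i(1)+2\zeta_i+C/n$. Swap rounding gives $\E f_i(S_i)\ge\E\varphi_i(1)$. Summing over the rounds,
\begin{equation}\label{eq:sum}
\sum_i\E f_i(S_i)\ge\gamma\E\sum_iM_i-C .
\end{equation}

\subsection{The discrete prior}
Since $\hat u_i\in[-1,1]$ and $Z\in[0,1]$, \eqref{eq:close} gives $\E_{\mu_i}Y^2\le\E_{\mu_i}(\hat u_i-z_i)^2\le\Var(Z)+3\zeta_i$. Using $e^y\le1+y+y^2$ for $|y|\le1$ and then~\eqref{eq:l2}, the left side of~\eqref{eq:fluct} is at most
\[
\eta\E_{\mu_i}Y^2\le s_i+\zeta_i+e^{-L/2}.
\]
As $e^{-L/2}\le1/n$, this proves~\eqref{eq:fluct}. For any $S\in\Is$, keeping one term in~\eqref{eq:tel} gives $\sum_iM_i\ge\sum_i(f_i(S)-\zeta_i)-100\log|\Is|$. With~\eqref{eq:sum}, this proves (a).

\subsection{The entropic prior}
\paragraph{Concentration.}
We follow the method of \citet{maurey}. Recall that $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. For $a,b\ge0$ with average $h$, this yields
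\[
\frac{a\log a+b\log b}2-h\log h\ge\frac{(\sqrt a-\sqrt h)^2+(\sqrt b-\sqrt h)^2}2\ge\frac{(\sqrt a-\sqrt b)^2}4 .
\]
The $\hat u_j$ are concave, so the density $p$ of $\mu_i$ satisfies
\[
p\Big(\frac{w+\tilde w}2\Big)\ge\sqrt{p(w)p(\tilde w)}\,\exp\Big(\frac\lambda4\|\sqrt w-\sqrt{\tilde w}\|_2^2\Big)\qquad(w,\tilde w\in\Xs).
\]
The Pr\'ekopa--Leindler inequality says that $h_0(\frac{w+\tilde w}2)\ge\sqrt{h_1(w)h_2(\tilde w)}$ for all $w,\tilde w$ implies $(\int h_0)^2\ge\int h_1\int h_2$. If sets $A$ and $B$ are at Hellinger distance $r$, it follows that $\mu_i(A)\mu_i(B)\le e^{-\lambda r^2/2}$. By Lemma~\ref{lem:cert}, $\hat u_i$ thus differs from its median by $r$ or more with probability at most $4e^{-\lambda r^2/32}$. Passing from the median to the mean,
\begin{equation}\label{eq:subg}
\Pr[|Y|\ge r]\le2e^{-\lambda r^2/C_1}
\end{equation}
for an absolute constant $C_1$.

\paragraph{One round.}
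Let $r_0=\sqrt{2C_1L/\lambda}$, so that $\Pr[|Y|>r_0]\le2e^{-2L}$. Choose the constant in $\eta=c\sqrt\lambda/L^{3/2}$ so that $\eta\le\sqrt\lambda$ and $e\eta r_0\le1/(6L)$. By~\eqref{eq:subg}, $\E e^{2\eta|Y|}\le C$.

Apply $e^y\le1+y+y^2e^{|y|}$ and split at $|Y|=r_0$. On the tail, use $|Y|\le2$ and Cauchy--Schwarz. This gives
\[
\frac1\eta\log\E_{\mu_i}e^{\eta Y}\le\eta\E_{\mu_i}[Y^2e^{\eta|Y|}]\le\frac{\E_{\mu_i}|Y|}{6L}+C\eta e^{-L}.
\]
By~\eqref{eq:close} and~\eqref{eq:l1}, $\E_{\mu_i}|Y|\le6Ls_i+2e^{-L}+2\zeta_i$. Also $\eta e^{-L}\le\sqrt N/(enN)^2\le1/n$. This proves~\eqref{eq:fluct}.

\paragraph{The comparator.}
Fix $S\in\Is$, and let $\Xs_S=(1-\frac1{nk})\one_S+\frac1{nk}\Xs\subseteq\Xs$. Its relative volume is $(nk)^{-N}$. On $\Xs$ we have $0\le-\sum_vw_v\log w_v\le k\log(eN/k)$. Hence
\[
\pi(\Xs_S)\ge(nk)^{-N}(eN/k)^{-N}=e^{-NL/2}.
\]
Every $w\in\Xs_S$ is within $2/n$ of $\one_S$ in $\ell_1$, so $\hat u_i(w)\ge f_i(S)-\zeta_i-4/n$. Now~\eqref{eq:tel} gives
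\[
\sum_iM_i\ge\sum_i(f_i(S)-\zeta_i)-4-\frac{NL}{2\eta}.
\]
Since $NL/\eta=O(\sqrt{kN}L^{5/2})$, \eqref{eq:sum} proves the regret bound in (b).

\paragraph{Running time.}
We use the following consequence of log-concave sampling~\citep{lv}. Let a convex body in $\reals^N$ have a membership oracle, contain a known ball of radius $r$, and have diameter $D$. Let $h$ be a computable concave function on it with $|h|\le H$. Then the density proportional to $e^h$ can be sampled to total variation error $\epsilon$ in time $\mathrm{poly}(N,D/r,H,1/\epsilon)$.

Here $\Xs$ contains the standard simplex and lies in the unit cube, and membership is decidable in polynomial time~\citep{cun}. The log-density of $\mu_i$ is explicit, concave and polynomially bounded. So the average of polynomially many approximate samples is a valid $x_i$.\qed

\section{The Statistical Lower Bound}
We prove the converse in Theorem~\ref{thm:stat}. Form $k$ disjoint groups of $q=\lfloor N/k\rfloor$ items. Let $A$ consist of one independent uniform item from each group, and set $\beta=\min\{1,k\log q/(100n)\}$. With probability $1-\beta$, a sample has $T=\emptyset$. Otherwise we pick a uniform group. Then $T$ contains its item of $A$, and contains each other item of that group independently with probability $1/4$. Thus $f_P(A)=\beta$, while $f_P(S)\le\beta(|S\cap A|/k+1/4)$ for $|S|\le k$.

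Let $W_j$ be the set of items of group $j$ that lie in all samples from that group. Given the data, the item of $A$ in this group is uniform on $W_j$. Hence
\[
\E|\hat S\cap A|\le k/8+\sum_j\Pr[|W_j|<8].
\]
By Markov's inequality, group $j$ has at most $0.16\log q$ samples with probability at least $15/16$. In that event, each other item lies in $W_j$ independently with probability at least $q^{-1/4}$. So $\Pr[|W_j|<8]\le1/8$ for large $q$. We get $\E|\hat S\cap A|\le k/4$, and the error averaged over $A$ is at least $(\gamma-1/2)\beta$.\qed

\section{Reduction from Planted Exact Cover}
\begin{lemma}\label{lem:red}
There is an absolute constant $q_0$ with the following property. Assume Hypothesis~\ref{hyp}. Let $N,n,q,\beta$ be functions of $k$, with $N$ and $n$ polynomially bounded, $\beta\in(0,1]$, and
\[
q_0\le q\le k^{1-\delta},\qquad N\ge16kq,\qquad\beta n\le n_0:=10^{-7}kq/\log q .
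\]
For every polynomial-time algorithm and all large $k$, there is a coverage instance with optimum at least $\beta(1-\frac1{2\sqrt q})$ and $\err>\beta/\sqrt q$.
\end{lemma}

\begin{proof}
\emph{Converting tuples to samples.} Let $\theta=24/\sqrt q\le1/2$. The ground set contains $kq$ blocks of $16$ items, indexed by $[kq]$. Any remaining items never appear. In each block, choose one \emph{real} item uniformly and independently, and call the others \emph{decoys}. These choices are fixed across samples and hidden from the algorithm.

Given a tuple, draw $K\sim\mathrm{Poisson}(q)$. Keep the first $\min\{K,q\}$ entries and append $(K-q)_+$ uniform entries. Give the real item of block $i$ a count equal to the multiplicity of $i$. Give each decoy an independent $\mathrm{Poisson}((1-\theta)/k)$ count. Let $T$ be the set of items with positive count. Write $\nu(S)=\Pr[S\cap T\ne\emptyset]$, conditionally on the real items and, in the planted case, on $A$.

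\emph{The test.} Generate $n$ training functions. Each is $f_T$ for a fresh tuple with probability $\beta$, and zero otherwise. Reject if this requires more than $2n_0$ tuples, which has probability $e^{-\Omega(k)}$. Run the algorithm to get $\hat S$. Estimate $\nu(\hat S)$ from $\lfloor kq/1000\rfloor$ further tuples, and accept if the estimate is at least $\gamma-3/\sqrt q$. The instance contains enough tuples for this. By Hoeffding's inequality, the estimation error is below $1/\sqrt q$ except with probability $e^{-\Omega(k)}$.

\emph{Planted case.} The unique entry in $A$ has a uniform position. So it is dropped with probability $\E(q-K)_+/q\le1/(2\sqrt q)$. The population objective is $\beta\nu$, and the real items indexed by $A$ show that its optimum is as claimed.

Suppose that $\err\le\beta/\sqrt q$ for every $A$ and every choice of real items. Then $\E\nu(\hat S)\ge\gamma-3/(2\sqrt q)$. Since $\nu\le1$, we have $\nu(\hat S)\ge\gamma-2/\sqrt q$ with probability at least $1/(2\sqrt q)$. The test therefore accepts with probability at least $1/(2\sqrt q)-e^{-\Omega(k)}\ge1/k$.

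\emph{Null case.} Now the counts of the real items are independent $\mathrm{Poisson}(1/k)$ variables. Condition on the number $n'\le2n_0$ of training tuples, and put $\kappa=n'/k$. Reveal all training counts to the algorithm. The total count $X_v$ is Poisson, with mean $\kappa$ for a real item and $(1-\theta)\kappa$ for a decoy. Given the counts, the real items of different blocks are independent. Within a block, the posterior probability of $v$ is proportional to $(1-\theta)^{-X_v}$.

Let $b=\sqrt q/200$. Call an item of a block \emph{atypical} if $|X_v-\kappa|>b$. Put $\kappa_0=2n_0/k\ge\kappa$. For large $q$, we have $\theta\kappa_0\le b/2\le\kappa_0$. By Bernstein's inequality for Poisson variables, an item is then atypical with probability at most
\[
2\exp\big(-b^2/(16\kappa_0)\big)\le2q^{-2}.
\]
These events are independent given the real items, and their expected number is at most $32k/q\le k/16$. So at most $k/8$ blocks contain an atypical item, except with probability $e^{-\Omega(k)}$.

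In any other block, the posterior probabilities differ by a factor of at most $(1-\theta)^{-2b}\le e^{4\theta b}\le2$. Each is therefore at most $1/8$. Given the counts and $\hat S$, the number of real items that $\hat S$ takes from these blocks is a sum of independent Bernoulli variables, with total mean at most $k/8$. It is at most $k/4$ except with probability $e^{-\Omega(k)}$.

Thus, except with probability $e^{-\Omega(k)}$, $\hat S$ has at most $k/2$ real items. In that case
\[
\nu(\hat S)\le1-e^{-1+\theta/2}\le\gamma-\frac\theta{2e}\le\gamma-\frac4{\sqrt q}.
\]
So the test accepts with probability $e^{-\Omega(k)}$. If the supposition in the planted case held for infinitely many $k$, the test would contradict Hypothesis~\ref{hyp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $q=\lfloor m/(16k)\rfloor$. If $q<q_0$, the claimed bound is $O(k/n)$ and follows from Theorem~\ref{thm:stat}. Otherwise, apply Lemma~\ref{lem:red} with $\beta=n_0/n\le1$. It gives $\err>10^{-7}k\sqrt q/(n\log q)$.
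\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:var}]
Fix a large constant $q$. Apply Lemma~\ref{lem:red} with $N=16kq$, $\beta=1$ and $n=\lfloor n_0\rfloor$. The variable $f(S^*)$ is Bernoulli with mean at least $1-1/(2\sqrt q)$, so its variance is at most $q^{-1/2}$. Also $d/n=O(\log^2q/q)$. The proposed bound is $O(Kq^{-3/4}\log q)$, which is below $q^{-1/2}$ when $q$ is large.
\end{proof}

\section{Low-Degree and Statistical Query Bounds}

\subsection{Proof of Theorem~\ref{thm:lowdeg}}
For one tuple, the likelihood ratio given $A$ is $\Ls_A=\one\{\text{exactly one entry in }A\}/p$, where $p=(1-1/q)^{q-1}\ge1/e$. Let $|A\cap A'|=yk$ and $z=1-(2-y)/q$. Separating the case in which the two special entries coincide, we get $\E_{\mathrm{null}}[\Ls_A\Ls_{A'}]=H(y)/p^2$, where
\[
H(y)=yz^{q-1}+(1-1/q)(1-y)^2z^{q-2}.
\]
Put $b=1-1/q$. At $y=1/q$ we have $z=b^2$, so $H(1/q)=b^{2q-2}=p^2$ and
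\[
H'(1/q)=b^{2q-2}+\tfrac1qb^{2q-3}-2b^{2q-2}+(1-\tfrac2q)b^{2q-3}=0 .
\]
For $y\in[0,1]$, both powers of $z$ and their first two derivatives in $y$ lie in $[0,1]$. Hence $|H''|\le6$. So $\rho(y)=H(y)/p^2-1$ satisfies $|\rho(y)|\le23(y-1/q)^2$.

Let $J=|A\cap A'|$ for independent uniform $A,A'$, and let $D=k/q=\E J$. Comparison of sampling with and without replacement~\citep{hoef} gives $\E e^{t(J-D)}\le e^{Dt^2}$ for $|t|\le1$. For an integer $1\le r\le D$, use $a^{2r}\le(2r/(et))^{2r}(e^{ta}+e^{-ta})$ with $t=\sqrt{r/D}$. This yields $\E(J-D)^{2r}\le2(4rD/e)^r$.

Let $\ell\le kq/300$ be the number of tuples. Expand the full likelihood ratio as $\E_A\prod_{i\le\ell}(1+(\Ls_A^{(i)}-1))$. Terms indexed by different sets of tuples are orthogonal under the null distribution, and $G$ is orthogonal to all terms involving more than $D$ tuples. The remaining terms have total squared norm
\[
1+\sum_{1\le r\le D}\binom\ell r\E\rho(J/k)^r\le1+2\sum_{r\ge1}\Big(\frac{92\ell}{kq}\Big)^r\le2 .
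\]
Cauchy--Schwarz completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:sq}}
We use the pairwise correlation method of \citet{fgrvx}. Choose a prime $q\in[k,2k]$, and use the items $[k]\times\mathbb F_q$. Let $\mathcal A$ be the family of graphs of polynomials of degree at most $j$, evaluated at $k$ distinct points. It has $q^{j+1}$ members of size $k$, and any two share at most $j$ items.

Let $\theta=c_1\sqrt{k/(jn)}$ for a small constant $c_1\le1/2$, and let $p=(1-\theta)/k$. Under $P_0$, each item lies in $T$ independently with probability $p$. Under $P_A$, the same holds outside $A$, while $T\cap A$ is one uniform item. Thus $f_T(A)=1$ almost surely.

The likelihood ratio is $\Ls_A=\one\{|T\cap A|=1\}/(kp(1-p)^{k-1})$. If $|A\cap A'|=yk$, then
\[
\E_0[\Ls_A\Ls_{A'}]=(1-p)^{-yk}\left(\frac{y(1-p)}{1-\theta}+(1-y)^2\right)=1+\frac{y\theta^2}{1-\theta}+O(y^2).
\]
The expansion uses $p\le y$ whenever $y>0$. Thus $\E_0(\Ls_A-1)^2\le C$. If $c_1$ and the constant $c$ in the theorem are small, then $|\E_0[(\Ls_A-1)(\Ls_{A'}-1)]|\le1/(4n)$ for $A\ne A'$.

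Consider a query $\psi$, with means $b_0$ under $P_0$ and $b_A$ under $P_A$. Suppose $b_0$ is not a valid answer for $P_A$. Then $0<b_0<1$, and
\[
b_0(1-b_0)\le b_A(1-b_A)+|b_A-b_0|<2n(b_A-b_0)^2 .
\]
Say this happens for $M$ sets $A$, and let $\sigma_A$ be the sign of $b_A-b_0$. Apply Cauchy--Schwarz to $\psi-b_0$ and $\sum_A\sigma_A(\Ls_A-1)$, using $\Var_0\psi\le b_0(1-b_0)$. This gives $M^2/(2n)\le CM+M^2/(4n)$, so $M\le4Cn$.

Let the oracle answer $b_0$ whenever that is valid. Fix the algorithm's randomness, and let $S_0$ be its output when all answers are $b_0$. For uniform $A\in\mathcal A$, the actual output differs from $S_0$ with probability at most $4Cnk^{j-2}/q^{j+1}=O(1/k)$. Moreover, $\E_A|S_0\cap A|\le k/q\le1$, and
\[
f_{P_A}(S_0)\le1-(1-p)^k+\frac{|S_0\cap A|}k .
\]
The average value of the output is therefore at most $\gamma-\theta/e+O(1/k)$. Since $\theta\ge c_1/\sqrt k$, some $A$ has $\err\ge\theta/4$ when $k$ is large.\qed

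\end{document}
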